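\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bw}{\bar w}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Dir}{\mathrm{Dir}}

\title{Spectral Convergence of Graph Laplacians under Arbitrary Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boundary conditions are often imposed on a graph Laplacian by deleting the rows and columns of some data points. Existing theory covers prescribed patterns of deletion, such as a strip along a known boundary. We determine the effect of deleting an arbitrary set. For the diffusion maps Laplacian of $n$ random points on a compact $d$-dimensional manifold with boundary, all $2^n$ principal submatrices are simultaneously approximated by Schr\"odinger operators, with eigenvalue error $n^{-2/(3d+6)}$ up to a logarithm. The possible limits are exactly the operators $\Delta+\mu$ with $\mu$ a capacitary measure. One linear solve identifies the limit: up to a discretization error, the eigenvalue error is bounded by the power $p/(p+1)$ of the $L^p$ error in the torsion function. This exponent is sharp, and the constant depends neither on the deleted set nor on $\mu$. We also give a necessary and sufficient condition for a truncation to produce the Dirichlet Laplacian, and locate the transition from Dirichlet through Robin to Neumann conditions for thin strips. The main tool is a gradient bound for the ratio of two solutions of a Schr\"odinger equation that is uniform over all nonnegative potentials.
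\end{abstract}

\section{Introduction}

Graph Laplacians give access to the spectral geometry of a manifold $\M$ that is known only through a sample $X=\{x_1,\dots,x_n\}$. One weights pairs of points by a kernel of bandwidth $\sqrt\epsilon$ and uses the eigenpairs of the resulting matrix in place of those of the Laplace--Beltrami operator $\Delta$ \cite{CL}. On closed manifolds this procedure is well understood. Convergence rates were obtained in \cite{BIK,GGHS,CGT,CW}, and the rate $n^{-2/(d+4)}$ was reached, up to logarithms, in \cite{GLV}. When $\M$ has a boundary, the same construction leads to the Neumann condition \cite{CL,VBA}.

First passage times, committor functions and priors for inverse problems call for Dirichlet conditions \cite{TGDW,HJKS}. The usual device is \emph{truncation}: one selects a set $S$ of data points and deletes the corresponding rows and columns. Peoples and Harlim \cite{PH} studied this for a symmetrized graph Laplacian, with $S$ the set of points within distance $\epsilon^\gamma$ of $\partial\M$ and $1/3<\gamma<1/2$. They reported the eigenvalue rate $(n^{-1}\log n)^{1/(2d+6)}$ as $\gamma\to1/2$. Strips were also treated by Armstrong and Venkatraman \cite{AV}, with optimal rates for Poisson clouds in Euclidean domains, and by Bhattacharya \cite{Bh} for nets on manifolds with cylindrical boundary. For harmonic extension of labels, Calder, Slep\v{c}ev and Thorpe \cite{CST} found the density at which randomly chosen constraints are lost. Nonlocal energies with periodic holes are studied in \cite{AGL,BF}.

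In these works the pattern of deletion is prescribed. Two observations in \cite{PH} show why more is needed. First, the distance to the boundary is unknown in practice. The set $S$ then comes from a detector such as that of \cite{CPS}, depends on the whole sample, and may contain errors of both kinds. Second, the experiments in \cite{PH} show the leading eigenvalue falling from its Dirichlet value to its Neumann value as $\gamma$ increases. Thus truncation does not always impose a Dirichlet condition. We ask which operator a given truncation approximates, and how one can tell.

In this paper we answer these questions for all sets $S$ at once. Let $L_S$ be the truncated matrix and let $w_S$ solve $(L_S+1)w_S=1$. For a capacitary measure $\mu$, let $w_\mu$ solve $(\Delta+\mu+1)w_\mu=1$. These measures include potentials, Robin conditions, and Dirichlet conditions on arbitrary closed sets. We call $w_S$ and $w_\mu$ torsion functions, and set
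\begin{equation}\label{eta}
\eta=\sqrt{\epsilon\log(1/\epsilon)}+\sqrt{\frac{\log n}{n\epsilon^{d/2}}}.
\end{equation}
Informally, our main result (Theorem~\ref{main}) says that with high probability, for every $S$, every $\mu$ and every $p\in[2,\infty]$,
\begin{equation}\label{informal}
|\lambda_k(L_S)-\lambda_k(\Delta+\mu)|=\OO\Big(\eta+\|w_S-w_\mu\|_{L^p}^{p/(p+1)}\Big).
\end{equation}
The constant is uniform on bounded parts of the spectrum, and the exponent is sharp. We deduce the following.
\begin{itemize}
\item Every $L_S$ is within $\OO(\eta^{2/3})$ of a Schr\"odinger operator whose potential is constructed from $w_S$ (Theorem~\ref{schr}).
\item Every sequence of truncations has a subsequence converging to some $\Delta+\mu$, and every $\mu$ occurs (Corollary~\ref{class}).
\end{itemize}
We also show that the limit is the Dirichlet Laplacian if and only if one explicit quantity tends to zero, and that this quantity bounds the error (Theorem~\ref{crit}). For the strip of width $\epsilon^\gamma$ the limit is Dirichlet when $0<\gamma<1$, Robin when $\gamma=1$, and Neumann when $\gamma>1$ (Theorem~\ref{strip}). The convergence statements require only $\epsilon\to0$ and $n\epsilon^{d/2}\gg\log n$.

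The model for these results is the theory of Dal Maso and Mosco \cite{DM} and Dal Maso and Garroni \cite{DG}. There, capacitary measures are the limits of Dirichlet problems on varying domains, and convergence is detected by the torsion function. That theory is qualitative. The quantitative comparisons known to us concern nested domains (an estimate of Bucur; see \cite[Lemma 2.3]{BLNP}) or a regular reference domain such as a ball \cite{BLNP,AKN}. Our Theorem~\ref{cont} compares two arbitrary measures with the sharp exponent, and appears to be new even for two open sets.

The proof divides solutions by the torsion function, as in \cite{DG,ADFJM}, which removes the potential from the equation. The main estimate is that the ratio $\psi$ satisfies $w|\nabla\psi|\le C$, uniformly over all nonnegative potentials. We obtain it from the two-phase monotonicity formula \cite{ACF,CJK,MP}, whose use for bounding gradients at a change of sign is familiar in shape optimization \cite{BHP}. The estimate is needed only for the continuum problem, so no regularity theory on the truncated graph is required.

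Section~\ref{sec2} introduces the operators and the maps between the graph and the manifold. Section~\ref{sec3} treats arbitrary truncations, and Section~\ref{sec4} treats Dirichlet and Robin conditions. Section~\ref{sec5} shows that the exponent in \eqref{informal} is sharp, and Section~\ref{sec6} is a summary. The interpolation estimates, the passage from resolvents to eigenpairs, and the analysis of sparse random truncations are in Appendices~\ref{appA}--\ref{appC}.

\section{Discrete and Continuous Estimators}\label{sec2}

Let $\M$ be a compact, connected, smooth submanifold of a Euclidean space, of dimension $d\ge2$. Its boundary is smooth, and may be empty except in Section~\ref{sec4}. The points $x_i$ are i.i.d.\ with a positive Lipschitz density $q$. We write $h=\sqrt\epsilon$ and assume that $\epsilon$ and $\eta$ are smaller than a constant depending on $(\M,q)$. Constants $c,C$, and those in $\OO(\cdot)$, depend only on $(\M,q)$ unless indicated. Unmarked integrals, inner products and $L^p$ norms refer to the volume measure of $\M$, and $dA$ is the surface measure of $\partial\M$.

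\subsection{Laplace--Beltrami Operators with Measure Potentials}

Let $\Delta=-\dv\circ\nabla$ and $a(u,v)=\int(\nabla u\cdot\nabla v+uv)$. We write $(\Delta+1)w\le f$ if $a(w,\varphi)\le\langle f,\varphi\rangle$ for all $0\le\varphi\in H^1(\M)$. Test functions need not vanish on $\partial\M$. We use the standard fact that the maximum of two such subsolutions is a subsolution.

A \emph{capacitary measure} is a Borel measure $\mu$ on $\M$, with values in $[0,\infty]$, that vanishes on sets of zero $H^1(\M)$-capacity. Using quasi-continuous representatives, put
\[
H_\mu=H^1(\M)\cap L^2(\mu),\qquad a_\mu(u,v)=a(u,v)+\int uv\,d\mu .
\]
The resolvent $R_\mu f\in H_\mu$ is defined by $a_\mu(R_\mu f,\varphi)=\langle f,\varphi\rangle$ for all $\varphi\in H_\mu$. We write its $k$-th largest eigenvalue on $L^2(\M)$ as $(1+\lambda_k(\mu))^{-1}$, and set $w_\mu=R_\mu1$.

The measure $\mu=0$ gives the Neumann Laplacian, a density $V\ge0$ gives $\Delta+V$, and $\mu=\kappa\,dA$ gives the Robin condition $\partial_{\mathbf n}u+\kappa u=0$. For a closed set $F$, let $\infty_F(B)$ be $\infty$ if $B\cap F$ has positive capacity and $0$ otherwise. This measure imposes a Dirichlet condition on $F$. We write $\Dir=\infty_{\partial\M}$.

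The next lemma is due to Dal Maso and Garroni \cite{DG} for Euclidean domains. We recall the argument in our setting.

\begin{lemma}\label{DGlem}
If $f\ge0$, then $0\le R_\mu f\le R_0f$. In particular $0\le w_\mu\le1$ and $|R_\mu g|\le\|g\|_\infty w_\mu$. The set of all torsion functions is
\[
\W=\{w\in H^1(\M):\ w\ge0,\ (\Delta+1)w\le1\},
\]
and it is compact in $L^2(\M)$.
\end{lemma}

\begin{proof}
The function $u=R_\mu f$ is the unique minimizer of $a_\mu(u,u)-2\langle f,u\rangle$, so $u=|u|$. Testing with $\min(\varphi,u/t)$ and letting $t\downarrow0$ gives $(\Delta+1)u\le f$. Hence $u\le R_0f$ and $w_\mu\in\W$.

If $w\in\W$, then $\nu=1-(\Delta+1)w$ is a nonnegative measure in $H^1(\M)^*$. Let $\mu=w^{-1}\nu|_{\{w>0\}}+\infty_{\{w=0\}}$. Then $w\in H_\mu$. Every $\varphi\in H_\mu$ vanishes quasi-everywhere on $\{w=0\}$, so $\int w\varphi\,d\mu=\int\varphi\,d\nu$. Thus $w=w_\mu$. Finally, $\W$ is bounded and weakly closed in $H^1(\M)$.
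\end{proof}

\subsection{Truncated Graph Laplacians}

With $k_\epsilon(x,y)=(4\pi\epsilon)^{-d/2}e^{-|x-y|^2/4\epsilon}$, the diffusion maps Laplacian $L$ of \cite{CL} is given by
\[
c_i=\Big(\sum_jk_\epsilon(x_i,x_j)\Big)^{-1},\quad
\omega_{ij}=c_ic_jk_\epsilon(x_i,x_j),\quad m_i=\sum_j\omega_{ij},\quad
P_{ij}=\frac{\omega_{ij}}{m_i},\quad L=\frac{1-P}{\epsilon}.
\]
Let $\langle u,v\rangle_n=\sum_im_iu_iv_i$, and let $\|\cdot\|_{p,n}$ be the corresponding $\ell^p$ norms. For an edge $(i,j)$ write $Du=(u_i-u_j)/\sqrt{2\epsilon}$, and likewise $Dx=(x_i-x_j)/\sqrt{2\epsilon}$. We set
\[
a_n(u,v)=\langle(L+1)u,v\rangle_n=\sum_{i,j}\omega_{ij}\,Du\,Dv+\langle u,v\rangle_n,
\qquad \|u\|_a^2=a_n(u,u).
\]

For $S\subset\{1,\dots,n\}$, the \emph{truncated graph Laplacian} $L_S$ is obtained by deleting the rows and columns in $S$. Its eigenvalues are $\lambda_1(S)\le\lambda_2(S)\le\cdots$, with $\lambda_k(S)=\infty$ for $k>n-|S|$. Let $R_S$ be $(L_S+1)^{-1}$ extended by zero on $S$, and put
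\[
w_S=R_S1,\qquad \nu_S=1-(L+1)w_S .
\]
The entries of $R_S$ are nonnegative, $0\le w_S\le1$, and $\|w_S\|_a\le C$ on the event of Lemma~\ref{event} below. The vector $\nu_S$ vanishes off $S$ and equals $1+Pw_S/\epsilon$ on $S$. If $\mathsf T$ is the time at which the random walk $P$ hits $S$, then $1-(w_S)_i=\E_i(1+\epsilon)^{-\mathsf T}$. The vector $\nu_S$ is the density of the correspondingly discounted hitting distribution.

\begin{remark}
We use the Markov normalization because we need the maximum principle. The symmetrized matrix of \cite{PH} replaces $P_{ij}$ by $\frac12k_\epsilon(x_i,x_j)(c_i+c_j)$, whose rows do not sum to one. By the arithmetic--geometric mean inequality, the resulting quadratic form is negative at $u_i=c_i^{-1/2}$ unless all $c_i$ agree. Our results are not asserted for that matrix.
\end{remark}

\subsection{Interpolation and Restriction}

Attach a thin exterior collar to $\M$ to obtain a compact smooth submanifold $\Mh$. Let $b$ be the signed geodesic distance to $\partial\M$, positive in $\M$, and let $\beta=e^{-|b|/h}$. If $\partial\M=\emptyset$, take $\Mh=\M$ and $b=\infty$. Unless stated otherwise, functions on $\M$ are extended to $\Mh$ by even reflection in $b$. Define
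\[
\zeta_i(z)=c_ik_{\epsilon/2}(z,x_i),\qquad \rho=\sum_i\zeta_i,\qquad
Iu=\frac1\rho\sum_i\zeta_iu_i\quad\text{on }\M,
\]
and let $(\Pi f)_i$ be the mean of $f$ over the geodesic ball $B(x_i,h)\subset\Mh$. The truncated resolvent, transported to $\M$, is
\[
T_S=IR_SI^*,\qquad (I^*g)_i=\frac1{m_i}\int\frac{\zeta_i}{\rho}\,g .
\]
The remaining results of this section are proved in Appendices~\ref{appA} and~\ref{appB}. Let $\Phi$ be the standard normal distribution function, and let $\alpha(t)=1/\Phi(t/\sqrt2)$. Put
\[
\rho_0(t)=\int_0^\infty\Phi'(t-r)\alpha(r)\,dr,\qquad
m_\partial(t)=\frac{\alpha(t)}{\sqrt2}\int_0^\infty\Phi'\Big(\frac{t-r}{\sqrt2}\Big)\alpha(r)\,dr .
\]
Note that $m_\partial(0)=2\int_0^\infty\Phi'/\Phi=2\log2$.

\begin{lemma}\label{event}
With probability at least $1-n^{-2}$, for all $i$ and all $z\in\Mh$,
\[
nq(x_i)c_i=\alpha\Big(\frac{b(x_i)}h\Big)+\OO(\eta),\quad
nq(x_i)m_i=m_\partial\Big(\frac{b(x_i)}h\Big)+\OO(\eta),\quad
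\rho(z)=\rho_0\Big(\frac{b(z)}h\Big)+\OO(\eta).
\]
In particular $c_i\asymp m_i\asymp1/n$, $I^*1\asymp1$, $\rho\asymp1$ on $\M$, each ball of radius $h$ contains at most $Cnh^d$ points, and $\|\Pi f\|_{p,n}\le C\|f\|_p$.
\end{lemma}

\emph{From now on we work on this event, which does not depend on $S$ or $\mu$.}

We compare sums and integrals through a measure on triples $(z,i,j)$, where $z\in\Mh$ and $(i,j)$ is an edge. Functions on $\Mh$ are evaluated at $z$. The letter $K$ denotes a function of the form
\[
K=Ce^{Cs},\qquad s=(|x_i-z|+|x_j-z|)/h,
\]
where $C$ may change from line to line. We write $F^\sharp$ for the Hardy--Littlewood maximal function on $\Mh$, which is bounded on $L^2(\Mh)$.

\begin{lemma}\label{coupling}
There are a measure $\sigma$ on triples, with $(i,j)$-marginal $\omega_{ij}$, and a function $0\le\Theta\le C$ such that
\begin{equation}\label{moments}
\int K|F|\,d\sigma\le C\int_{\Mh}|F|,\qquad
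\int K(|u_i|+|u_j|)\,d\sigma\le C\|u\|_{1,n},\qquad
|\Theta-1|\le K(\eta+\beta).
\end{equation}
For all functions $F$ and tangent vector fields $J$,
\begin{equation}\label{exact}
\int F\,Iu=\int\Theta Fu_i\,d\sigma,\qquad
\int J\cdot\nabla Iu=\int\Theta\,(J\cdot Dx)\,Du\,d\sigma .
\end{equation}
If $\varpi>0$ satisfies $|\nabla\log\varpi|\le C/h$, then for almost every $z$, and for $f$ in $H^1(\Mh)$ and $H^2(\Mh)$ respectively,
\begin{align}
\varpi\,|(\Pi f)_i-f|+h\varpi\,|D\Pi f|&\le hK\,(\varpi|\nabla f|)^\sharp,\label{taylor1}\\
\varpi\,|D\Pi f-\nabla f\cdot Dx|&\le hK\,(\varpi|\nabla f|+\varpi|\nabla^2f|)^\sharp .\label{taylor2}
\end{align}
\end{lemma}

\begin{lemma}\label{consist}
For all vectors $u,u'$ and all $f\in H^1(\Mh)$,
\begin{gather}
\|Iu\|_{H^1}\le C\|u\|_a,\qquad \|u-\Pi Iu\|_{2,n}\le Ch\|u\|_a,\qquad
\|\Pi f\|_a\le C\|f\|_{H^1(\Mh)},\label{stab}\\
|\langle u,\Pi f\rangle_n-\langle Iu,f\rangle|\le C\eta\|u\|_a\|f\|_{H^1(\Mh)},\qquad
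|\langle u,u'\rangle_n-\langle Iu,Iu'\rangle|\le C\eta\|u\|_a\|u'\|_a .\label{mass}
\end{gather}
If $\varphi\in H^2(\M)$ and $\partial_{\mathbf n}\varphi=0$ on $\partial\M$, then
\begin{equation}\label{energy}
|a_n(u,\Pi\varphi)-a(Iu,\varphi)|\le C\eta\|u\|_a\|\varphi\|_{H^2}.
\end{equation}
\end{lemma}

We measure resolvent errors in the norm $\|\cdot\|_{\infty\to1}$ of operators from $L^\infty(\M)$ to $L^1(\M)$. For symmetric $T$, polarization gives $\|T\|_{\infty\to1}\le2\sup_{|g|\le1}|\langle g,Tg\rangle|$. This norm controls eigenvalues without loss.

\begin{proposition}\label{spec}
For each $\Lambda\ge1$ there are $c_\Lambda,C_\Lambda>0$, independent of $S$ and $\mu$, with the following property. Suppose that $\|T_S-R_\mu\|_{\infty\to1}\le\tau$, that $\eta\le\tau\le c_\Lambda$, and that $\min(\lambda_k(S),\lambda_k(\mu))\le\Lambda$. Then
\[
|\lambda_k(S)-\lambda_k(\mu)|\le C_\Lambda\tau .
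\]
If $u$ is a unit eigenvector for $\lambda_k(S)$, extended by zero, then $Iu$ lies within $L^2$ distance $C_\Lambda\sqrt\tau/\min(1,\mathrm{gap})$ of the eigenspace of $\lambda_k(\mu)$. Here $\mathrm{gap}$ is the distance from $\lambda_k(\mu)$ to the other distinct eigenvalues. The eigenvalue bound also holds, for all $\tau\le c_\Lambda$, with $T_S$ and $\lambda_k(S)$ replaced by $R_{\mu'}$ and $\lambda_k(\mu')$.
\end{proposition}

\section{Spectral Convergence Results for Arbitrary Truncations}\label{sec3}

We first state the results. When $p=\infty$, the exponent $p/(p+1)$ means $1$.

\begin{theorem}[The torsion function controls the spectrum]\label{main}
With probability at least $1-n^{-2}$, for every $S\subset\{1,\dots,n\}$, every capacitary measure $\mu$ and every $p\in[2,\infty]$,
\[
\|T_S-R_\mu\|_{\infty\to1}\le C\Big(\eta+\|w_S-\Pi w_\mu\|_{p,n}^{p/(p+1)}\Big).
\]
Hence the eigenvalue and eigenvector bounds of Proposition~\ref{spec} apply with $\tau$ equal to the right-hand side.
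\end{theorem}

\begin{theorem}[Approximation by Schr\"odinger operators]\label{schr}
On the same event, for every $S$ there is a potential $0\le V_S\le\eta^{-4/3}$ such that
\[
\|T_S-R_{V_S}\|_{\infty\to1}\le C\eta^{2/3}.
\]
In particular, if $\eta$ is small in terms of $\Lambda$, then $|\lambda_k(S)-\lambda_k(V_S)|\le C_\Lambda\eta^{2/3}$ for all $S$ and $k$ such that one of the two eigenvalues is at most $\Lambda$.
\end{theorem}

\begin{remark}
The choice $\epsilon=n^{-2/(d+2)}$ balances the terms in \eqref{eta} and gives $\eta\asymp n^{-1/(d+2)}\sqrt{\log n}$. The error in Theorem~\ref{schr} is then of order $n^{-2/(3d+6)}(\log n)^{1/3}$. The set $S$ may depend on the data in any way.
\end{remark}

For limits we take $\epsilon=\epsilon_n\to0$ with $\eta\to0$. By the Borel--Cantelli lemma, almost surely the event of Lemma~\ref{event} holds for all large $n$. We write $S_n\to\mu$ if $\|T_{S_n}-R_\mu\|_{\infty\to1}\to0$. By Proposition~\ref{spec}, this implies convergence of all eigenvalues and eigenspaces.

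\begin{corollary}[Classification of limits]\label{class}
Almost surely the following hold.
\begin{enumerate}
\item[(i)] $S_n\to\mu$ if and only if $Iw_{S_n}\to w_\mu$ in $L^2(\M)$.
\item[(ii)] Every sequence $(S_n)$ has a subsequence that converges to a capacitary measure.
\item[(iii)] Every capacitary measure is the limit of some sequence $(S_n)$.
\end{enumerate}
\end{corollary}

The continuum counterpart of Theorem~\ref{main} holds for all $p\ge1$.

\begin{theorem}\label{cont}
For all capacitary measures $\mu,\mu'$ and all $p\in[1,\infty]$,
\[
\|R_\mu-R_{\mu'}\|_{\infty\to1}\le C\,\|w_\mu-w_{\mu'}\|_p^{p/(p+1)} .
\]
\end{theorem}

In each proof we compare the operators concerned with a Schr\"odinger operator that is regular at a scale $\tau$.

\subsection{Regularity of the Ratio of Two Solutions}

\begin{lemma}\label{reg}
Let $w_0\in\W$ and $0<\tau\le1/2$. There is a potential $0\le V\le\tau^{-2}$ whose torsion function $\bw=w_V$ satisfies
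\begin{gather}
\bw\ge\max(w_0,\tau),\qquad \int(\bw-w_0-\tau)_+\le C\tau^2,\label{close}\\
|\nabla\bw|\le\frac{C\bw}\tau,\qquad
\int\frac{|\nabla\bw|^2}{\bw^2}\le\frac C\tau,\qquad
\int\frac{|\nabla\bw|^2}{\bw}\le C\log\frac1\tau .\label{wreg}
\end{gather}
\end{lemma}

\begin{proof}
Put $w'=\tau+(1-\tau)w_0\in\W$, and solve the Neumann problem
\[
(\Delta+1)\bw+\tau^{-2}(\bw-w')=1 .
\]
Since $w'$ is a subsolution and $1$ is a supersolution, $w'\le\bw\le1$. Hence $V=(\bw-w')/(\tau^2\bw)$ lies in $[0,\tau^{-2}]$, and $\bw=w_V$. Integrating the equation gives $\int(\bw-w')\le C\tau^2$, which proves \eqref{close}.

The positive function $\bw$ solves $\Delta\bw+(1+V-1/\bw)\bw=0$, and the coefficient is $\OO(\tau^{-2})$. After reflection across $\partial\M$, Harnack's inequality and the gradient estimate on balls of radius $c\tau$ give the first bound in \eqref{wreg}. For the other two, test $(\Delta+1)\bw\le1$ with $1/\tau-1/\bw$ and with $\log(\bw/\tau)$.
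\end{proof}

We use the following form of the Caffarelli--Jerison--Kenig theorem \cite{CJK}, proved for variable coefficients by Matevosyan and Petrosyan \cite{MP}. Let $A$ be a symmetric, uniformly elliptic, Lipschitz matrix field on $B_1\subset\mathbb R^d$ with $A(0)=\mathrm{Id}$. Let $y_\pm\in H^1(B_1)$ be continuous and nonnegative, with $y_+y_-=0$ and $\dv(A\nabla y_\pm)\ge-1$. Then for all small $r$,
\begin{equation}\label{CJK}
\frac1{r^4}\int_{B_r}\frac{|\nabla y_+|^2}{|x|^{d-2}}\,dx\int_{B_r}\frac{|\nabla y_-|^2}{|x|^{d-2}}\,dx
\le C\big(1+\|y_+\|_{L^2(B_1)}^2+\|y_-\|_{L^2(B_1)}^2\big)^2 .
\end{equation}
The constant depends only on $d$ and on the ellipticity and Lipschitz constants of $A$.

\begin{lemma}\label{ratio}
Let $V,\bw$ be as in Lemma~\ref{reg}. For $|g|\le1$ put $v=R_Vg$ and $\psi=v/\bw$. Then $|\psi|\le1$, $\partial_{\mathbf n}\psi=0$, and
\begin{gather}
-\dv(\bw^2\nabla\psi)=\bw(g-\psi),\label{psieq}\\
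\bw|\nabla\psi|\le C,\qquad \int\bw|\nabla\psi|^2\le C,\qquad
\int\bw^3|\nabla^2\psi|^2\le C\log\frac1\tau .\label{psireg}
\end{gather}
\end{lemma}

\begin{proof}
Both $v$ and $\bw$ lie in $W^{2,r}$ for all finite $r$ and satisfy the Neumann condition. Lemma~\ref{DGlem} gives $|\psi|\le1$, and \eqref{psieq} is the identity $\bw\Delta v-v\Delta\bw=\bw g-v$.

Fix $x_0\in\M$ and let $y=v-\psi(x_0)\bw$. Then $y\in C^1$, $|y|\le2$, and
\[
y(x_0)=0,\qquad \nabla y(x_0)=\bw(x_0)\nabla\psi(x_0),\qquad |(\Delta+1+V)y|\le2 .
\]
Because $V\ge0$, Kato's inequality gives $\Delta y_\pm\le2$ for the positive and negative parts of $y$. This inequality does not involve $V$. Reflect $y$ and the metric evenly across $\partial\M$ in collar coordinates. The reflected metric is Lipschitz, so \eqref{CJK} applies to a fixed multiple of $y_\pm$ in a chart of fixed size centered at $x_0$. As $r\to0$, the left side of \eqref{CJK} tends to a limit comparable to $|\nabla y(x_0)|^4$. This proves the first bound.

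Testing \eqref{psieq} with $\psi/\bw$ gives
\[
\int\bw|\nabla\psi|^2=\frac12\int\nabla\bw\cdot\nabla(\psi^2)+\int(g-\psi)\psi .
\]
The first term on the right is at most $\frac12\int\psi^2$, because $\bw\in\W$. This proves the second bound.

Finally let $Y=\bw^{3/2}\nabla\psi$, whose normal component vanishes on $\partial\M$. By \eqref{psieq} and the first bound, each of $\dv Y$, $dY^\flat$ and $\nabla Y-\bw^{3/2}\nabla^2\psi$ is at most $C(1+\bw^{-1/2}|\nabla\bw|)$ in norm. The third bound follows from \eqref{wreg} and Gaffney's inequality $\|\nabla Y\|_2\le C(\|\dv Y\|_2+\|dY^\flat\|_2+\|Y\|_2)$.
\end{proof}

\subsection{Comparison in the Continuum}

\begin{proposition}\label{ccomp}
Let $V$ be obtained from $(w_0,\tau)$ by Lemma~\ref{reg}. If $w_\mu\le w_0$ and $\int(w_0-w_\mu-\tau)_+\le\tau^2$, then $\|R_\mu-R_V\|_{\infty\to1}\le C\tau$.
\end{proposition}

\begin{proof}
Let $g,v,\psi$ be as in Lemma~\ref{ratio}. Write $w=w_\mu$, $e=\bw-w\ge0$ and $E=\{w<\bw/2\}$. The function
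\[
\Rr=\tau+\tau\bw|\nabla\psi|^2+\tau^2|\nabla\log\bw|^2+(e-2\tau)_+/\tau
\]
has integral $\OO(\tau)$. We claim that
\begin{equation}\label{cdens}
e+e\bw|\nabla\psi|^2+1_E\,\bw|\nabla\psi||\nabla\bw|\le C\Rr .
\end{equation}
For the first two terms use $e\le2\tau+(e-2\tau)_+$ and $\bw|\nabla\psi|^2\le C/\tau$. The third term is bounded by Young's inequality where $\bw\le8\tau$. On the rest of $E$ it is at most $C\bw/\tau$, and there $e-2\tau\ge\bw/4$.

For $\phi\in H^1\cap L^\infty$, testing the equation of $w$ with $w\phi^2$ gives
\[
a_\mu(w\phi,w\phi)=\int\big(w^2|\nabla\phi|^2+w\phi^2\big).
\]
Let $F(\phi)=2\langle g,w\phi\rangle-a_\mu(w\phi,w\phi)$. Then $\langle g,R_\mu g\rangle=\sup_{|\phi|\le1}F(\phi)$. Indeed, $u=R_\mu g$ satisfies $|u|\le w$, so $wu/(w+t)\to u$ in $H_\mu$ as $t\downarrow0$, by dominated convergence. The expression $F(\psi)$ with $w$ replaced by $\bw$ equals $\langle g,v\rangle$. Hence $F(\psi)=\langle g,v\rangle+\OO(\tau)$ by \eqref{cdens}.

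Now write $\phi=\psi+\xi$ with $|\xi|\le2$, and let $N^2=a_\mu(w\xi,w\xi)$. Then
\[
F(\phi)=F(\psi)+2r-N^2,\qquad r=\int w(g-\psi)\xi-\int w^2\nabla\psi\cdot\nabla\xi .
\]
Let $\chi=\min(1,2w/\bw)$. Testing \eqref{psieq} with $\chi\xi$ yields
\[
r=\int(w-\chi\bw)(g-\psi)\xi+\int(\chi\bw^2-w^2)\nabla\psi\cdot\nabla\xi+\int\xi\bw^2\nabla\psi\cdot\nabla\chi .
\]
Since $\bw\le2e$ on $E$, we have
\[
|w-\chi\bw|\le e,\qquad |\chi\bw^2-w^2|\le4we,\qquad
\bw^2|\nabla\chi|\le4e|\nabla w|+1_E\bw|\nabla\bw| .
\]
Moreover $\|w\nabla\xi\|_2\le N$ and $\|\xi\nabla w\|_2\le\|\nabla(w\xi)\|_2+\|w\nabla\xi\|_2\le2N$. As $\|e\nabla\psi\|_2^2\le C\tau$ by \eqref{cdens}, we obtain $|r|\le C\tau+C\sqrt\tau N$. Therefore $F(\phi)\le F(\psi)+C\tau$, and $\langle g,R_\mu g\rangle=\langle g,R_Vg\rangle+\OO(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cont}]
For any function $f$ on a measure space and $1\le r\le p$,
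\begin{equation}\label{cheb}
\|f\|_p^{p/(p+1)}\le\tau\quad\Longrightarrow\quad\int(|f|-\tau)_+^r\le\tau^{r+1},
\end{equation}
since $(|f|-\tau)_+^r\le\tau^{r-p}|f|^p$ when $p<\infty$. Take $\tau>\|w_\mu-w_{\mu'}\|_p^{p/(p+1)}$. We may assume $\tau\le1/2$, as the resolvents are uniformly bounded. The function $w_0=\max(w_\mu,w_{\mu'})$ lies in $\W$, and Proposition~\ref{ccomp} applies to both $\mu$ and $\mu'$ with the same $V$.
\end{proof}

\subsection{Comparison with the Truncated Graph Laplacian}

\begin{proposition}\label{dcomp}
Let $V$ be obtained from $(w_0,\tau)$ by Lemma~\ref{reg}, with $\eta\le\tau\le1/2$. If
\[
\sum_im_i\big(|w_S-\Pi w_0|_i-\tau\big)_+^r\le\tau^{r+1}\qquad\text{for }r=1,2,
\]
then $\|T_S-R_V\|_{\infty\to1}\le C\tau$.
\end{proposition}

\begin{proof}
Let $g,v,\psi$ be as in Lemma~\ref{ratio} and write $w=w_S$. We abbreviate $\bw_i=(\Pi\bw)_i$, $\psi_i=(\Pi\psi)_i$ and $D\psi=D\Pi\psi$. Without an index, $\bw$ and $\psi$ are evaluated at $z$. Since $\tau\ge h$, we have $K^{-1}\le\bw_i/\bw\le K$, and fixed powers of $\bw$ are admissible weights in \eqref{taylor1}--\eqref{taylor2}. The even extension of $\psi$ is in $H^2(\Mh)$ by the Neumann condition.

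\emph{Step 1: an error density.} Set
\[
e_i=|w_i-\bw_i|,\qquad e=e_i+e_j,\qquad
t_i=\frac{(e_i-2\tau)_+}{\tau}+\frac{(w_i-\bw_i-2\tau)_+^2}{\tau^2}.
\]
The hypothesis and \eqref{close} give $\sum_im_it_i\le C\tau$. Here the squared term is controlled because $\bw\ge w_0$. Define
\[
G_1=(\bw^{1/2}|\nabla\psi|)^\sharp,\quad G_2=|\nabla\log\bw|^\sharp,\quad
G_3=\big(\bw^{-1/2}|\nabla\bw|+\bw^{3/2}|\nabla\psi|+\bw^{3/2}|\nabla^2\psi|\big)^\sharp,
\]
\[
\Rr=K\big(\tau+\beta+\tau G_1^2+\tau^2G_2^2+\epsilon\tau^{-1}G_3^2+t_i+t_j\big).
\]
The factor $K$ in $\Rr$ may be enlarged from line to line. By \eqref{eta} we have $\epsilon\log(1/\tau)\le\tau^2$, so \eqref{moments}, \eqref{wreg} and \eqref{psireg} give
\begin{equation}\label{Rint}
\int\Rr\,d\sigma\le C\tau .
\end{equation}
Let $\Gamma=\min(1,\bw^{1/2}G_1)$. By \eqref{taylor1} and \eqref{psireg},
\[
\bw|D\psi|+\bw|\nabla\psi|\le K\Gamma,\qquad \bw|\psi_i-\psi|\le hK,\qquad
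|\bw_i-\bw|\le hK\bw^{1/2}G_3 .
\]
It follows that
\begin{equation}\label{zero}
e+|w_i-\bw|+\bw|\psi_i-\psi|+|\Theta-1|\le\Rr .
\end{equation}
We have $e_i\le2\tau+\tau t_i$. Also $e_i^2\le4e_i\bw_i+4\tau^2t_i$, since $e_i>4\bw_i$ forces $w_i-\bw_i=e_i>4\tau$. Together with $\bw(D\psi)^2\le K\min(G_1^2,1/\tau)$ and $|D\psi|\le K/\tau$, this gives
\begin{equation}\label{mismatch}
e(\bw+e)(D\psi)^2\le\Rr .
\end{equation}

Next define the flux and its defect by
\[
\J=\Theta\,\bw^2\nabla\psi\cdot Dx,\qquad \Xi=\bw_i\bw_jD\psi-\J .
\]
The bound on $\bw_i-\bw$, the estimate \eqref{taylor2} with $\varpi=\bw^{3/2}$, and the bound on $\Theta-1$ show that $|\Xi|\le K(h\bw^{1/2}G_3+(\eta+\beta)\bw)$. Using $hG_1G_3\le\tau G_1^2+\epsilon G_3^2/\tau$ and $\bw\ge\tau$, we obtain
\begin{equation}\label{defect}
|\Xi|\,|D\psi|+\Xi^2/\bw^2\le\Rr .
\end{equation}
Finally, \eqref{exact} and \eqref{psieq} give, for every vector $y$, the exact identity
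\begin{equation}\label{flux}
\int\J\,Dy\,d\sigma=\int\bw^2\nabla\psi\cdot\nabla Iy=\int\Theta\,\bw(g-\psi)\,y_i\,d\sigma .
\end{equation}

\emph{Step 2: the energy of the trial vector.} For a vector $\phi$, the product $w\phi$ vanishes on $S$. Expanding the square gives $(D(w\phi))^2=w_iw_j(D\phi)^2+Dw\,D(w\phi^2)$. Hence the equation for $w$ yields
\begin{equation}\label{ground}
\|w\phi\|_a^2=\int w_iw_j(D\phi)^2\,d\sigma+\int w_i\phi_i^2\,d\sigma .
\end{equation}
Let $F(\phi)=2\langle g,I(w\phi)\rangle-\|w\phi\|_a^2$. Its maximum is $\langle g,T_Sg\rangle$. Since $|R_SI^*g|\le Cw$, the maximum is attained at a vector with $|\phi|\le C$.

We have $|w_iw_j-\bw_i\bw_j|\le Ke(\bw+e)$. So \eqref{Rint}--\eqref{flux} give
\[
\int w_iw_j(D\psi)^2\,d\sigma=\int\J\,D\psi\,d\sigma+\OO(\tau)=\int\bw(g-\psi)\psi+\OO(\tau).
\]
Applying \eqref{exact} and \eqref{zero} to the other two terms of $F$, we find
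\begin{equation}\label{trial}
F(\Pi\psi)=2\int g\bw\psi-\int\bw(g-\psi)\psi-\int\bw\psi^2+\OO(\tau)=\langle g,v\rangle+\OO(\tau).
\end{equation}

\emph{Step 3: the residual.} Write the maximizer as $\phi=\Pi\psi+\xi$, with $|\xi|\le C$, and let $N=\|w\xi\|_a$. Then $F(\phi)=F(\Pi\psi)+2r-N^2$, where
\[
r=\int(\Theta g-\psi_i)w_i\xi_i\,d\sigma-\int w_iw_jD\psi\,D\xi\,d\sigma .
\]
Let $\chi_i=\min(1,2w_i/\bw_i)$, so that $(1-\chi_i)\bw\le Ke_i$. By \eqref{zero}, and \eqref{flux} with $y=\chi\xi$,
\begin{equation}\label{resid}
r=\int\big(\J\,D(\chi\xi)-w_iw_jD\psi\,D\xi\big)\,d\sigma+\OO(\tau).
\end{equation}
Put $Q=\sqrt{w_iw_j}\,|D\xi|+|D(w\xi)|$. Then $\int Q^2d\sigma\le4N^2$ by \eqref{ground}. We claim that the integrand in \eqref{resid} is at most $\Rr+\sqrt\Rr\,Q$ in absolute value.

Suppose first that $\chi_i=\chi_j=1$. The integrand is then $((\bw_i\bw_j-w_iw_j)D\psi-\Xi)D\xi$. The number $\sqrt{w_iw_j/(\bw_i\bw_j)}$ is at least $1/2$ and lies between $w_i/\bw_i$ and $w_j/\bw_j$. Therefore
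\[
\bw\le K\sqrt{w_iw_j},\qquad |\bw_i\bw_j-w_iw_j|\le Ke\sqrt{w_iw_j}.
\]
The claim follows from \eqref{mismatch} and \eqref{defect}.

Suppose next that $\chi_l<1$ for some $l\in\{i,j\}$. Then $\bw_l\le2e_l$, so $\sqrt{w_iw_j}\le K(\bw+e)\le Ke$. By \eqref{mismatch}, the second term of the integrand is at most $\sqrt\Rr\,Q$. For the first term, note that either $\bw_l\le8\tau$ or $t_l\ge\bw_l/(4\tau)\ge1/4$. In the former case $\Gamma^2+\bw^2G_2^2\le K(\tau G_1^2+\tau^2G_2^2)$. In the latter we use $\Gamma\le1$ and $G_2\le C/\tau$. In both cases
\begin{equation}\label{gam}
\Gamma^2+\Gamma\bw G_2\le\Rr .
\end{equation}
Label the endpoints so that $w_i\le w_j$. Then
\[
D(\chi\xi)=\chi_iD\xi+\xi_jD\chi,\qquad \bw\chi_i\le K\sqrt{w_iw_j},\qquad
|\xi_jDw|\le|D(w\xi)|+w_i|D\xi|\le Q .
\]
The function $t\mapsto\min(1,ce^{-t})$ is $1$-Lipschitz for every $c\ge0$. With \eqref{taylor1} for $\varpi=1/\bw$, this gives $|D\chi|\le K(|Dw|/\bw+G_2)$. Hence $\bw|D(\chi\xi)|\le K(Q+\bw G_2)$. Since $|\J|\le K\bw\Gamma$, the claim follows from \eqref{gam}.

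The claim and \eqref{Rint} give $|r|\le C\tau+C\sqrt\tau N$. Thus $0\le F(\phi)-F(\Pi\psi)\le C\tau$. By \eqref{trial}, $\langle g,T_Sg\rangle=\langle g,R_Vg\rangle+\OO(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\tau=\eta+\|w_S-\Pi w_\mu\|_{p,n}^{p/(p+1)}$. We may assume $\tau\le1/2$. Apply Propositions~\ref{ccomp} and~\ref{dcomp} with $w_0=w_\mu$, using \eqref{cheb} for $r=1,2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{schr}]
Let $\tilde\nu\ge0$ be the bounded function on $\M$ defined by $\langle\tilde\nu,\varphi\rangle=\langle\nu_S,\Pi\varphi\rangle_n$, and let $\tilde w=1-R_0\tilde\nu$. Then $(\Delta+1)\tilde w\le1$, so $\tilde w_+\in\W$. The vector $y=1-w_S$ satisfies $(L+1)y=\nu_S$ and $\|y\|_a\le C$. For $f\in L^2$ and $\varphi=R_0f$, estimate \eqref{energy} and elliptic regularity give
\[
\langle\tilde w-Iw_S,f\rangle=a(Iy,\varphi)-a_n(y,\Pi\varphi)=\OO(\eta)\|f\|_2 .
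\]
Since $Iw_S\ge0$, this and \eqref{stab} yield
\begin{equation}\label{nearW}
\|\tilde w_+-Iw_S\|_2+\|w_S-\Pi\tilde w_+\|_{2,n}\le C\eta .
\end{equation}
Let $V_S$ be the potential of Lemma~\ref{reg} for $w_0=\tilde w_+$ and $\tau=C'\eta^{2/3}$, with $C'\ge1$ large. By \eqref{cheb} with $p=2$, Proposition~\ref{dcomp} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{class}]
If $Iw_{S_n}\to w_\mu$, then $\|w_{S_n}-\Pi w_\mu\|_{2,n}\to0$ by \eqref{stab}, and Theorem~\ref{main} gives $S_n\to\mu$. Conversely, \eqref{mass} gives $\|R_S(I^*1-1)\|_a\le C\eta$, so $\|T_S1-Iw_S\|_2\le C\eta$. Hence $S_n\to\mu$ implies $Iw_{S_n}\to w_\mu$ in $L^1$, and therefore in $L^2$, as these functions are bounded. This proves (i). Part (ii) follows from (i), \eqref{nearW} and the compactness of $\W$. Part (iii) is proved in Appendix~\ref{appC}.
\end{proof}

\section{Spectral Convergence Results for Dirichlet and Robin Boundary Conditions}\label{sec4}

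Assume now that $\partial\M\ne\emptyset$. A boundary detector can fail in two ways. It may delete interior points, so that the random walk is killed far from $\partial\M$. Or it may delete too few boundary points, so that a walk started on $\partial\M$ survives. The two terms of
\[
\DD(S)=\sum_{i\in S}m_i(\nu_S)_i\,b(x_i)+\int_{\partial\M}Iw_S\,dA
\]
measure these effects. They are the only obstructions to convergence.

\begin{theorem}\label{crit}
On the event of Lemma~\ref{event}, every $S$ satisfies
\[
\|T_S-R_\Dir\|_{\infty\to1}\le C\big(\eta+\DD(S)\big).
\]
Almost surely, $S_n\to\Dir$ if and only if $\DD(S_n)\to0$, and in that case $|S_n|/(n\epsilon)\to\infty$.
\end{theorem}

\begin{proof}
Let $|g|\le1$ and $v=R_\Dir g$. Extend $v$ by \emph{odd} reflection, so that it is bounded in $C^1(\Mh)\cap H^2(\Mh)$. Then $|I\Pi v-v|\le Ch$ and $|D\Pi v|\le K$. By \eqref{taylor2},
\[
|D\Pi v-\Theta\nabla v\cdot Dx|\le K(hH+\eta+\beta),\qquad \|H\|_{L^2(\Mh)}\le C .
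\]
So \eqref{exact}, \eqref{mass} and Green's formula give, for every vector $y$,
\begin{equation}\label{green}
a_n(y,\Pi v)=\langle g,Iy\rangle+\int_{\partial\M}Iy\,\partial_{\mathbf n}v\,dA+\OO(\sqrt\eta)\|y\|_a .
\end{equation}
When $y=\Pi v$ the error is $\OO(\eta)$, because $|Dy|\le K$. Hence $\|\Pi v\|_a^2=\langle g,v\rangle+\OO(\eta)$.

Let $u=R_SI^*g$, so that $|u|\le Cw_S$, and write $\DD=\DD(S)$. The vector $I^*g-(L+1)u$ vanishes off $S$ and equals $I^*g+Pu/\epsilon$ on $S$. It is therefore bounded by $C\nu_S$. Since $|(\Pi v)_i|\le C(b(x_i)+h)$ and $\langle\nu_S,1\rangle_n\le C$, we get
\[
a_n(u,\Pi v)=\langle g,v\rangle+\OO(\eta+\DD).
\]
Put $y=u-\Pi v$ and $r=\langle g,(T_S-R_\Dir)g\rangle$. As $\|u\|_a^2=\langle g,T_Sg\rangle$, the last two estimates give
\[
\|y\|_a^2=r+\OO(\eta+\DD),\qquad a_n(y,\Pi v)=\OO(\eta+\DD).
\]
Then \eqref{green} yields $r=\OO(\eta+\DD+\sqrt\eta\|y\|_a)$. We conclude that
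\begin{equation}\label{denergy}
|r|+\|u-\Pi v\|_a^2\le C(\eta+\DD),
\end{equation}
which proves the resolvent bound.

Suppose that $S_n\to\Dir$. Then $Iw_{S_n}\rightharpoonup w_\Dir$ in $H^1$, so the boundary term of $\DD(S_n)$ tends to zero. For smooth $\varphi$ supported in the interior, \eqref{energy} gives $\langle\nu_{S_n},\Pi\varphi\rangle_n\to a(1-w_\Dir,\varphi)=0$. Since $\nu_{S_n}$ is nonnegative with bounded mass, the first term also tends to zero.

Finally, suppose in addition that $|S_n|\le Cn\epsilon$ along a subsequence. The indicator $y$ of the complement of $S_n$ then satisfies $\|y\|_a\le C$ and $Iy\to1$ in $L^1$. Passing to the limit in $\langle g,Iy\rangle^2\le\|y\|_a^2\langle g,T_{S_n}g\rangle$ gives $(\int g)^2\le C\langle g,R_\Dir g\rangle$. For $g=1_{\{b<t\}}$ the left side is of order $t^2$, while the right side is $\OO(t^3)$ by Hardy's inequality. This is a contradiction.
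\end{proof}

We now turn to the strips $S^\delta=\{i:b(x_i)\le\delta\}$ considered in \cite{PH}.

\begin{theorem}\label{strip}
\begin{enumerate}
\item[(i)] If $\epsilon\le\delta\le c$, then with probability at least $1-n^{-2}-2e^{-c/\eta^2}$,
\[
\|T_{S^\delta}-R_\Dir\|_{\infty\to1}\le C\Big(\eta+\delta+\frac\epsilon\delta\Big).
\]
\item[(ii)] If $\eta\to0$ and $\delta/\epsilon\to\kappa\in[0,\infty)$, then $S^\delta\to(2\log2)\kappa\,dA$ in probability. The limit is the Laplacian with boundary condition $\partial_{\mathbf n}u+(2\log2)\kappa u=0$.
\end{enumerate}
\end{theorem}

The proof uses the Hilbert norm $\|F\|_*^2=\|F\|_{H^1(\M)^*}^2+\epsilon\|F\|_2^2$. For any $x\in\M$,
\begin{equation}\label{bump}
0\le F\le Ch^{-d}e^{-|\cdot-x|/h}\quad\Longrightarrow\quad
\|F\|_*^2\le Ch^{2-d}\log(1/h)\le Cn\epsilon\eta^2 .
\end{equation}
For $d\ge3$ this follows from Sobolev's inequality. For $d=2$ use $\|f\|_r\le C\sqrt r\|f\|_{H^1}$ with $r=\log(1/h)$.

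\begin{proof}[Proof of Theorem~\ref{strip}]
Part (ii) is proved in Appendix~\ref{appC}. For (i), let $S=S^\delta$ and $\ell=\delta+\epsilon/\delta\ge2h$. The first term of $\DD=\DD(S)$ is at most $C\delta$. To bound the second, define a function $Z$ on $\M$ by
\[
\langle Z,f\rangle=\frac1{n\delta}\sum_{i\in S}(\Pi f)_i .
\]
It is a sum of $n$ independent terms. Let $t=\sqrt{\epsilon/\delta}$. By \eqref{bump} and $n\delta\ge\eta^{-2}$, each term has norm at most $Ct\eta^2$, and the total variance is at most $Ct^2\eta^2$. Bernstein's inequality in Hilbert space \cite{Pi} bounds the probability of a deviation $t$ by $2\exp(-t^2/(2\mathsf v+2Bt/3))$, where $\mathsf v$ is the total variance and $B$ bounds the centered terms. Hence $\|Z-\E Z\|_*\le t$ with probability at least $1-2e^{-c/\eta^2}$. Taking $f=1$ then shows that $|S|\le Cn\delta$.

Regard $\Pi f$ as a function of the center of the ball. Then $\|\Pi f\|_{H^1}\le C\|f\|_{H^1}$ and $\|\Pi f-f\|_2\le Ch\|f\|_{H^1}$. By the trace inequality, $\|\Pi f-f\|_{L^2(\partial\M)}\le C\sqrt h\|f\|_{H^1}$. Integrating along normals, we obtain for $f\ge0$
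\[
\langle\E Z,f\rangle=\frac1\delta\int_{\{b\le\delta\}}q\,\Pi f\ge c\int_{\partial\M}f\,dA-C\sqrt\ell\,\|f\|_{H^1}.
\]
Take $f=I|y|$ for a vector $y$. By \eqref{stab} and the Cauchy--Schwarz inequality, replacing $\Pi I|y|$ by $|y|$ in $\langle Z,f\rangle$ costs at most $Ch\delta^{-1/2}\|y\|_a$. Thus
\[
\int_{\partial\M}I|y|\,dA\le C\max_{i\in S}|y_i|+C\sqrt\ell\,\|y\|_a .
\]
Apply this to $y=u-\Pi v$ from \eqref{denergy}, with $g=1$. Then $u\ge cw_S$, and $|y|\le C\ell$ on $S$. We obtain $\DD\le C\ell+C\sqrt{\ell(\eta+\DD)}$, so $\DD\le C(\ell+\eta)$. Theorem~\ref{crit} completes the proof.
\end{proof}

\begin{remark}
For $\delta=\epsilon^\gamma$ with $0<\gamma<1$, the Dirichlet eigenvalue error is $\OO(\eta+\epsilon^\gamma+\epsilon^{1-\gamma})$. With $\gamma=1/2$ and $\epsilon=n^{-2/(d+2)}$ it is $\OO(n^{-1/(d+2)}\sqrt{\log n})$. At $\gamma=1$ the limit is Robin, and for $\gamma>1$ it is Neumann. This agrees with the one-dimensional experiment in \cite{PH}. The threshold $\delta\asymp\epsilon$ and the term $\epsilon/\delta$ were found in \cite{CST} for harmonic extension. Their convergence result for boundary strips assumes $n\epsilon^{d/2+1}\gg\log n$, and they expected it to extend to $n\epsilon^{d/2}\gg\log n$. Theorem~\ref{strip} gives the spectral statement in that whole range.
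\end{remark}

\section{Sharpness of the Exponent}\label{sec5}

Let $\M=[-1,1]\times\Sigma$, where $\Sigma$ is a closed connected manifold whose first positive eigenvalue exceeds $10$. Write $x$ for the first coordinate, and let $\mu=\infty_{\{x=0\}}$. Then
\[
w(x):=w_\mu=1-\frac{\cosh(1-|x|)}{\cosh1},\qquad \lambda_1(\mu)=\lambda_2(\mu)=\frac{\pi^2}4 .
\]
For small $t>0$, the function $\max(w,w(t))\in\W$ is the torsion function of
\[
\mu_t=\frac{1-w(t)}{w(t)}\,1_{\{|x|<t\}}+\frac{w'(t)}{w(t)}\big(\delta_{\{x=t\}}+\delta_{\{x=-t\}}\big),
\qquad \frac{w'(t)}{w(t)}=\frac1t+\OO(1).
\]
We have $\|w_{\mu_t}-w_\mu\|_p\asymp t^{1+1/p}$, so $\lambda=\lambda_2(\mu_t)$ tends to $\pi^2/4$ by Theorem~\ref{cont}. Its eigenfunction $u$ therefore depends only on $x$, and it is odd by Sturm oscillation theory.

Normalize by $u'(0)=1$. The equation on $[0,t]$ and the jump condition at $t$ give $u(t)=t+\OO(t^2)$ and $u'(t+)=2+\OO(t)$. On $[t,1]$ the function $u$ is a multiple of $\cos(\sqrt\lambda(1-x))$. Hence $\cot(\sqrt\lambda(1-t))=\sqrt\lambda\,t/2+\OO(t^2)$, and
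\[
\lambda_2(\mu_t)-\lambda_2(\mu)=\frac{\pi^2}4t+\OO(t^2)\asymp\|w_{\mu_t}-w_\mu\|_p^{p/(p+1)} .
\]
So the exponent in Theorem~\ref{cont} is sharp for every $p$. Choosing $S_n\to\mu_t$ by Corollary~\ref{class}, and letting $n\to\infty$ before $t\to0$, shows that the exponent in Theorem~\ref{main} is sharp for every $p\in[2,\infty)$.

\section{Summary}\label{sec6}

We have shown that every truncation of the diffusion maps Laplacian is spectrally close to a Schr\"odinger operator, uniformly over the deleted set. The limits are exactly the Laplacians with capacitary measure potentials, and the torsion function determines the limit with a sharp modulus of continuity. For the Dirichlet problem, the validity of any boundary detector reduces to the single quantity $\DD(S)$.

Several questions remain. We do not know whether the rate $\eta^{2/3}$ in Theorem~\ref{schr} can be improved to $\eta$, or whether Theorem~\ref{main} holds for $1\le p<2$. We make no optimality claim for the eigenvector rate. The identities \eqref{exact} use the Gaussian kernel, so other kernels and nearest neighbor graphs would need a different interpolation.

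\appendix

\section{Interpolation and Restriction Estimates}\label{appA}

\begin{proof}[Proof of Lemma~\ref{event}]
Let $F=\alpha(b/h)/q$, and consider the averages over $j$ of
\[
k_\epsilon(z,x_j),\qquad k_\epsilon(z,x_j)F(x_j),\qquad k_{\epsilon/2}(z,x_j)F(x_j).
\]
The summands and their variances are at most $Ch^{-d}$, and their Lipschitz constants in $z$ are at most $Cn^2$. Apply Bernstein's inequality on an $n^{-3}$-net of $\Mh$. With probability at least $1-n^{-2}$, all three averages are within $C\eta$ of their means, uniformly in $z$.

The means are computed as in \cite{VBA}. Near a point $z$ of the collar there are coordinates $(y,b)$ in which
\[
|z-x|^2=|y|^2+(b-b(z))^2+\OO(|z-x|^3)
\]
and the volume density is $1+\OO(|z-x|)$. Away from the collar we use normal coordinates. Up to $\OO(h)$, the means are therefore half-space integrals. With $t=b(z)/h$ they equal $q(z)/\alpha(t)$ and $m_\partial(t)/\alpha(t)$ for $z\in\M$, and $\rho_0(t)$ for $z\in\Mh$. The first gives $nc_i=F(x_i)(1+\OO(\eta))$. Substituting this into $m_i=c_i\sum_jc_jk_\epsilon(x_i,x_j)$ and into $\rho$ proves the other two estimates. The bound on the first average also bounds the number of points in a ball of radius $h$, and the remaining assertions follow.
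\end{proof}

\begin{proof}[Proof of Lemma~\ref{coupling}]
By the parallelogram law, $\int_{\Mh}\zeta_i\zeta_j=\vartheta_{ij}\omega_{ij}$, where
\[
\vartheta_{ij}=\vartheta\Big(\frac{x_i+x_j}2\Big),\qquad
\vartheta(y)=(\pi\epsilon)^{-d/2}\int_{\Mh}e^{-|z-y|^2/\epsilon}\,dz .
\]
On the ambient space $\vartheta$ is bounded and $C/h$-Lipschitz. It equals $1+\OO(h)$ at points of $\Mh$ a fixed distance from $\partial\Mh$. The midpoint of $x_i$ and $x_j$ is within $C|x_i-x_j|^2$ of such a point. Hence $|\vartheta_{ij}-1|\le C(h+|x_i-x_j|^2/h)\le hK$.

Let $\varrho_i$ be the normalized indicator of $B(x_i,h)$, and give $\sigma$ the density
\[
\sigma_{ij}(z)=\begin{cases}\zeta_i\zeta_j/\vartheta_{ij},&\vartheta_{ij}\ge1/2,\\
\zeta_i\zeta_j+(1-\vartheta_{ij})\omega_{ij}\varrho_i,&\vartheta_{ij}<1/2.\end{cases}
\]
Its marginal is $\omega_{ij}$, and $\sigma_{ij}\le C(nh^d)^{-2}e^{-cs^2}$. With the bound on the number of points in a ball, this proves the first two estimates in \eqref{moments}.

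In both cases $\theta=\zeta_i\zeta_j/\sigma_{ij}$ satisfies $0\le\theta\le C$ and $|\theta-1|\le2|\vartheta_{ij}-1|\le hK$. Put $\Theta=1_\M\theta/\rho^2$. On $\M$ we have $|\rho-1|\le C(\eta+\beta)$. Off $\M$ we have $|b(z)|\le Chs$, so $K\beta\ge1$. This proves the bound on $\Theta-1$.

Let $U=\rho^{-1}\sum_i\zeta_iu_i$ on $\Mh$, so that $U=Iu$ on $\M$. Writing $\top$ for the tangential component at $z$, we have $\nabla\zeta_i=\zeta_i(x_i-z)^\top/\epsilon$. Therefore
\begin{equation}\label{cov}
\rho^2\nabla U=\sum_{i,j}\zeta_i\zeta_j\,Du\,(Dx)^\top ,
\end{equation}
and \eqref{exact} follows.

Poincar\'e's inequality on dyadic balls gives, for almost every $z$,
\[
\frac1{|B(z,r)|}\int_{B(z,r)}|f-f(z)|\le Cr\sup_{r'\le Cr}\frac1{|B(z,r')|}\int_{B(z,r')}|\nabla f| .
\]
Take $r=Ch(1+s)$. Then $B(z,r)$ contains $B(x_i,h)$ and $B(x_j,h)$, the ratio of volumes is at most $K$, and $\varpi(z)\le K\varpi$ on $B(z,Cr)$. This proves \eqref{taylor1}. For \eqref{taylor2}, apply the same inequality first to the ambient components of $\nabla f$ and then to $y\mapsto f(y)-\nabla f(z)\cdot y$. Finally use that the barycenter of $B(x_i,h)$ is $x_i+\OO(h^2)$.
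\end{proof}

\begin{proof}[Proof of Lemma~\ref{consist}]
By H\"older's inequality,
\[
\sum_{i,j}\zeta_i\zeta_j|Dx|^2\le\rho^{3/2}\Big(\sum_{i,j}\zeta_i\zeta_j|Dx|^8\Big)^{1/4}\le C\rho^{3/2}.
\]
So \eqref{cov} and the Cauchy--Schwarz inequality give
\begin{equation}\label{wgrad}
\|\rho^{5/4}\nabla U\|_{L^2(\Mh)}\le C\|u\|_a .
\end{equation}
With $(Iu)^2\le I(u^2)$, this proves the first bound in \eqref{stab}. Next,
\[
\int\sum_i\frac{\zeta_i}\rho(u_i-Iu)^2=\epsilon\int\Theta(Du)^2\,d\sigma\le C\epsilon\|u\|_a^2 .
\]
Since $\zeta_i/\rho\ge cm_ih^{-d}$ within distance $Ch$ of $x_i$, Jensen's inequality gives the second bound. The third follows from \eqref{taylor1}.

The trace inequality on the level sets of $b$ gives $\int_{\Mh}\beta f^2\le Ch\|f\|_{H^1(\Mh)}^2$. Hence, by \eqref{moments} and \eqref{taylor1},
\[
\langle\Pi f',\Pi f\rangle_n-\langle f',f\rangle=\int\big((\Pi f')_i(\Pi f)_i-\Theta f'f\big)\,d\sigma
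=\OO(\eta)\|f'\|_{H^1(\Mh)}\|f\|_{H^1(\Mh)} .
\]
Taking $f'=Iu$, and then also $f=Iu'$, and using \eqref{stab} proves \eqref{mass}.

For \eqref{energy}, normalize $\|u\|_a=\|\varphi\|_{H^2}=1$. The even extension of $\varphi$ lies in $H^2(\Mh)$. By \eqref{taylor2}, \eqref{cov} and $|\theta-1|\le hK$,
\[
\int Du\,D\Pi\varphi\,d\sigma=\int_{\Mh}\rho^2\nabla U\cdot\nabla\varphi+\OO(h).
\]
It remains to replace $\rho^2$ by $1_\M$. This is immediate if $\partial\M=\emptyset$. Otherwise choose $C_0$ with $|\rho-\rho_0(b/h)|\le C_0\eta$, and define
\[
E(t)=\begin{cases}(\rho_0(t)-C_0\eta)_+^2,&t<0,\\ \rho_0(t)^2-1,&t\ge0,\end{cases}
\qquad A(t)=\int_{-\infty}^tE(r)\,dr .
\]
Below, $E$ and $A$ are evaluated at $b/h$. The function $\rho_0$ is increasing on $(-\infty,0]$, and it approaches its limits $0$ and $1$ at a Gaussian rate. Therefore
\[
|E|\le C\beta\rho^{5/4},\qquad |A|\le C\rho^{5/4}.
\]
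Off $\M$ we have $0\le\rho^2-E\le C\min(\rho^2,\eta\rho)\le C\sqrt\eta\,\rho^{3/2}$ and $\rho^{1/4}\le C\beta$. Thus on all of $\Mh$,
\[
|\rho^2-1_\M-E|\le C(\eta+\sqrt\eta\,\beta)\rho^{5/4}.
\]
Since $\|\beta\nabla\varphi\|_{L^2(\Mh)}\le C\sqrt h$, estimate \eqref{wgrad} reduces the claim to $\int_{\Mh}E\,\nabla\varphi\cdot\nabla U=\OO(h)$.

Let $\chi(b)$ be a fixed cutoff that is supported in the two-sided collar and equals one near $\partial\M$. Put $Y=hA\chi\nabla b$. The vector field
\[
W=(\dv Y)\nabla\varphi-(\dv\nabla\varphi)Y+[Y,\nabla\varphi]
\]
has compact support and is divergence free, because $\dv[Y,Y']=Y(\dv Y')-Y'(\dv Y)$. Hence $\int_{\Mh}W\cdot\nabla U=0$. Differentiating $Y$ gives
\[
W=\chi E\,(\nabla\varphi-\partial_b\varphi\,\nabla b)+\OO\big(h|A|(|\nabla\varphi|+|\nabla^2\varphi|)\big).
\]
Since $\beta|b|\le h$, we obtain
\[
|E\nabla\varphi-W|\le Ch\rho^{5/4}\big(|\nabla\varphi|+|\nabla^2\varphi|+\chi|\partial_b\varphi/b|\big).
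\]
The bracket is bounded in $L^2(\Mh)$ by Hardy's inequality, because $\partial_b\varphi=0$ on $\partial\M$. Now \eqref{wgrad} completes the proof.
\end{proof}

\section{Convergence of Eigenvalues and Eigenvectors}\label{appB}

\begin{proof}[Proof of Proposition~\ref{spec}]
Write $T=T_S$ and $R=R_\mu$, and let $\mathsf s_k$ denote the $k$-th largest eigenvalue. The nonzero spectrum of $T$ is that of $R_S^{1/2}I^*IR_S^{1/2}$. By \eqref{mass}, this matrix differs from $R_S$ by $\OO(\eta)$ in norm. So $\mathsf s:=(1+\lambda_k(S))^{-1}$ satisfies $|\mathsf s-\mathsf s_k(T)|\le C\eta$.

Both $T$ and $R$ are uniformly bounded on $L^\infty$ and from $H^1(\M)^*$ to $H^1(\M)$. Hence they are bounded from $L^{r'}$ to $L^r$ for some $r>2$. Interpolation gives
\[
\|T-R\|_{\infty\to2}\le C\sqrt\tau,\qquad \|T-R\|_{2\to2}\le C\tau^{c}.
\]
Let $\varsigma=1/(16\Lambda)$. If $c_\Lambda$ is small, both $\mathsf s$ and $\mathsf s_k(R)$ are at least $4\varsigma$.

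Let $E$ be the spectral projection of $R$ onto $[\varsigma,\infty)$. We have $|R^lf|\le R_0^l|f|$, and $R_0^l$ maps $L^2$ to $L^\infty$ for $l>d/4$. Thus $\|E\|_{2\to\infty}\le C_\Lambda$. For small $c_\Lambda$ it follows that, as operators on $L^2$,
\[
\|E(T-R)E\|\le C_\Lambda\tau,\qquad \|(T-R)E\|\le C_\Lambda\sqrt\tau,\qquad E^\perp TE^\perp\le2\varsigma .
\]
The first bound gives $\mathsf s_k(T)\ge\mathsf s_k(ETE)\ge\mathsf s_k(R)-C_\Lambda\tau$. The three bounds and Young's inequality give
\[
\langle Tf,f\rangle\le\langle REf,Ef\rangle+C_\Lambda\tau\|Ef\|_2^2+3\varsigma\|E^\perp f\|_2^2 .
\]
Taking $f$ orthogonal to the first $k-1$ eigenfunctions of $R$ yields $\mathsf s_k(T)\le\mathsf s_k(R)+C_\Lambda\tau$. This proves the eigenvalue bound. The same argument applies to $T=R_{\mu'}$.

For an eigenvector $u$ put $f=Iu$. By \eqref{mass}, $\|(T-\mathsf s)f\|_2=\|IR_S(I^*Iu-u)\|_2\le C_\Lambda\eta$. Therefore $(\mathsf s-E^\perp TE^\perp)E^\perp f$ differs from $E^\perp(T-R)Ef$ by at most $C_\Lambda\eta$, which gives $\|E^\perp f\|_2\le C_\Lambda\sqrt\tau$. It follows that $\|(R-\mathsf s_k(R))f\|_2\le C_\Lambda\sqrt\tau$. The spectral theorem finishes the proof.
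\end{proof}

\section{Sparse Random Truncations}\label{appC}

We prove Theorem~\ref{strip}(ii) and Corollary~\ref{class}(iii) together, by considering two random sets $S=S_n$.
\begin{enumerate}
\item[(a)] $S=S^\delta$ with $\delta/\epsilon\to\kappa<\infty$. Put $\mu=(2\log2)\kappa\,dA$.
\item[(b)] The sample is fixed and satisfies Lemma~\ref{event} for large $n$. Each $i$ belongs to $S$ independently with probability $\epsilon V(x_i)$, where $V\ge0$ is smooth. Put $\mu=V$.
\end{enumerate}
We show that $S_n\to\mu$ in probability. Constants may depend on $\kappa$ or $V$. For smooth $f$,
\begin{equation}\label{weak}
\frac1\epsilon\sum_{i\in S}m_if(x_i)\to\int f\,d\mu
\end{equation}
in probability. In case (a) we first replace $m_i$ by $2\log2/(nq(x_i))$, using Lemma~\ref{event} and $\delta/h\to0$. In both cases the mean then converges, and the variance is $\OO(1/(n\epsilon))$, which tends to zero because $d\ge2$.

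Let $Z=(n\epsilon)^{-1}\sum_{i\in S}h^{-d}e^{-|\cdot-x_i|/h}$. By \eqref{bump}, $\E\|Z-\E Z\|_*^2\le C\eta^2$. In case (a), $\E Z\le Ch^{-1}e^{-cb/h}$, and in case (b), $\E Z\le C$. In both cases $h\|\E Z\|_2\to0$, and the trace inequality gives $\langle\E Z,|f|\rangle\le C\|f\|_2^{1/2}\|f\|_{H^1}^{1/2}$. It suffices to argue along subsequences on which $\|Z-\E Z\|_*\to0$ and \eqref{weak} hold almost surely.

The vector $\mathsf k=P1_S/\epsilon$ satisfies $\mathsf k_j\le CZ(z)$ whenever $|z-x_j|\le Ch$. So \eqref{stab} gives, uniformly in $y$,
\begin{equation}\label{sparse}
\frac1\epsilon\sum_{i\in S}m_i(P|y|)_i=\langle\mathsf k,|y|\rangle_n
\le C\langle Z,|Iy|\rangle+Ch\|Z\|_2\|y\|_a
\le C\|Iy\|_2^{1/2}\|y\|_a^{1/2}+o(1)\|y\|_a .
\end{equation}
Let $w_*$ be a weak $H^1$ limit point of $Iw_S$, and let $\varphi$ be smooth with $\partial_{\mathbf n}\varphi=0$. The formula for $\nu_S$ gives
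\[
a_n(w_S,\Pi\varphi)+\frac1\epsilon\sum_{i\in S}m_i(Pw_S)_i(\Pi\varphi)_i=\sum_{i\notin S}m_i(\Pi\varphi)_i .
\]
By Lemma~\ref{consist}, the first term tends to $a(w_*,\varphi)$ and the right side tends to $\int\varphi$. In the second term write $w_S=\Pi f+y$ with $f$ smooth. The contribution of $\Pi f$ tends to $\int f\varphi\,d\mu$ by \eqref{weak}. By \eqref{sparse}, the contribution of $y$ is asymptotically at most
\[
C\|\varphi\|_\infty\|w_*-f\|_2^{1/2}(1+\|f\|_{H^1})^{1/2}.
\]
Letting $f\to w_*$ in $H^1$ gives $a_\mu(w_*,\varphi)=\int\varphi$. Such $\varphi$ are dense in $H_\mu=H^1(\M)$, so $w_*=w_\mu$. Corollary~\ref{class}(i) now shows that $S_n\to\mu$. Case (a) is Theorem~\ref{strip}(ii).

Case (b) shows that, for almost every sample, each smooth $V\ge0$ is the limit of some sequence $(S_n)$. By a diagonal argument, the set of such limits is closed under convergence of resolvents in $\|\cdot\|_{\infty\to1}$. The resolvent identity gives $\|R_V-R_{V'}\|_{\infty\to1}\le\|V-V'\|_1$, so this set contains all bounded potentials. By Proposition~\ref{ccomp} with $w_0=w_\mu$, it contains every capacitary measure. This proves Corollary~\ref{class}(iii). \qed

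\begin{thebibliography}{99}
\bibitem{AGL} R. Alicandro, M. S. Gelli and C. Leone, Variational analysis of nonlocal Dirichlet problems in periodically perforated domains, arXiv:2406.16040.
\bibitem{AKN} M. Allen, D. Kriventsov and R. Neumayer, Quantitative resolvent and eigenfunction stability for the Faber--Krahn inequality, arXiv:2504.13053.
\bibitem{ACF} H. W. Alt, L. A. Caffarelli and A. Friedman, Variational problems with two phases and their free boundaries, \emph{Trans. Amer. Math. Soc.} 282 (1984).
\bibitem{AV} S. Armstrong and R. Venkatraman, Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds, arXiv:2312.08149.
\bibitem{ADFJM} D. N. Arnold, G. David, M. Filoche, D. Jerison and S. Mayboroda, Localization of eigenfunctions via an effective potential, \emph{Comm. Partial Differential Equations} 44 (2019).
\bibitem{Bh} A. Bhattacharya, Dirichlet eigenvalue approximation on manifolds with cylindrical boundary, arXiv:2603.12371.
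\bibitem{BHP} T. Brian\c{c}on, M. Hayouni and M. Pierre, Lipschitz continuity of state functions in some optimal shaping, \emph{Calc. Var. Partial Differential Equations} 23 (2005).
\bibitem{BF} G. C. Brusca and G. Fusco, Emergence of a convex strange term via homogenization of non-local energies at the critical exponent, arXiv:2609.11371.
\bibitem{BLNP} D. Bucur, J. Lamboley, M. Nahon and R. Prunier, Sharp quantitative stability of the Dirichlet spectrum near the ball, arXiv:2304.10916.
\bibitem{BIK} D. Burago, S. Ivanov and Y. Kurylev, A graph discretization of the Laplace--Beltrami operator, \emph{J. Spectr. Theory} 4 (2014).
\bibitem{CJK} L. A. Caffarelli, D. Jerison and C. E. Kenig, Some new monotonicity theorems with applications to free boundary problems, \emph{Ann. of Math.} 155 (2002).
\bibitem{CGT} J. Calder and N. Garc\'ia Trillos, Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs, \emph{Appl. Comput. Harmon. Anal.} 60 (2022).
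\bibitem{CPS} J. Calder, S. Park and D. Slep\v{c}ev, Boundary estimation from point clouds: algorithms, guarantees and applications, arXiv:2111.03217.
\bibitem{CST} J. Calder, D. Slep\v{c}ev and M. Thorpe, Rates of convergence for Laplacian semi-supervised learning with low labeling rates, arXiv:2006.02765.
\bibitem{CW} X. Cheng and N. Wu, Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation, \emph{Appl. Comput. Harmon. Anal.} 61 (2022).
\bibitem{CL} R. R. Coifman and S. Lafon, Diffusion maps, \emph{Appl. Comput. Harmon. Anal.} 21 (2006).
\bibitem{DG} G. Dal Maso and A. Garroni, New results on the asymptotic behavior of Dirichlet problems in perforated domains, \emph{Math. Models Methods Appl. Sci.} 4 (1994).
\bibitem{DM} G. Dal Maso and U. Mosco, Wiener's criterion and $\Gamma$-convergence, \emph{Appl. Math. Optim.} 15 (1987).
\bibitem{GGHS} N. Garc\'ia Trillos, M. Gerlach, M. Hein and D. Slep\v{c}ev, Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator, \emph{Found. Comput. Math.} 20 (2020).
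\bibitem{GLV} N. Garc\'ia Trillos, C. Li and R. Venkatraman, Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds, arXiv:2506.00171.
\bibitem{HJKS} J. Harlim, S. W. Jiang, H. Kim and D. Sanz-Alonso, Graph-based prior and forward models for inverse problems on manifolds with boundaries, \emph{Inverse Problems} 38 (2022).
\bibitem{MP} N. Matevosyan and A. Petrosyan, Almost monotonicity formulas for elliptic and parabolic operators with variable coefficients, \emph{Comm. Pure Appl. Math.} 64 (2011).
\bibitem{PH} J. W. Peoples and J. Harlim, Spectral convergence of symmetrized graph Laplacian on manifolds with boundary, \emph{Found. Data Sci.} 8 (2026); arXiv:2110.06988.
\bibitem{Pi} I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, \emph{Ann. Probab.} 22 (1994).
\bibitem{TGDW} E. H. Thiede, D. Giannakis, A. R. Dinner and J. Weare, Galerkin approximation of dynamical quantities using trajectory data, \emph{J. Chem. Phys.} 150 (2019).
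\bibitem{VBA} R. Vaughn, T. Berry and H. Antil, Diffusion maps for embedded manifolds with boundary with applications to PDEs, arXiv:1912.01391.
\end{thebibliography}

\end{document}
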